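# How early can the support be shrunk? A lower bound for FITS³ and other gradient methods, sharp for long groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** FITS³ and related algorithms for group sparse recovery save time by discarding groups permanently. We study how early this can be done. We use the distributions on which FITS³ was tested: a random $m\times n$ matrix with orthonormal rows, a Gaussian signal on $s$ of $r$ equal groups, and independent Gaussian noise of level $\sigma\in(0,1]$. We allow the signal to depend on the matrix. Let $m\le n/2$, $m/n\to\bar\delta$, $s/r\to\bar\nu\in(0,\bar\delta)$ and $\log(n/\sigma)=r^{o(1)}$, and put

$$T^*=\log r\Big/\log\frac{\bar\delta(1-\bar\nu)}{\bar\nu(1-\bar\delta)}.$$

For $0<\gamma<\gamma'<1$, we construct instances on which no randomized method using $\gamma T^*$ gradients of the least-squares fidelity can discard $r^{\gamma'}$ groups without losing a true one, except with vanishing probability. This holds for all group sizes in this regime, even from a starting point with vanishing relative error.

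For groups much longer than $\log r$ and small noise, a reversible thresholding algorithm attains the exponent $\gamma$ and identifies the support with $(1+o(1))T^*$ gradients. It needs either a warm start or $\bar\delta>4\bar\nu(1-\bar\nu)$. In contrast, for such groups a single gradient reveals the support when the signal is independent of the matrix.

## 1. Introduction

Our subject is the cost of algorithms for the group sparse model

$$\min_{x\in\mathbb R^n}\ f(x)+\alpha\sum_{g\in\mathcal G}\psi(\|x_g\|_p),\qquad f(x)=\tfrac12\|Ax-b\|_2^2. \tag{1.1}$$

Here $\mathcal G$ partitions the coordinates into $r$ groups, $p\ge1$, and $\psi$ is concave and non-Lipschitz at zero. The data are $b=A\underline x+\varepsilon$, where $A\in\mathbb R^{m\times n}$ and the ground truth $\underline x$ has $s$ nonzero groups.

Several algorithms exist for (1.1) or its special cases. The proximal gradient method of [9] keeps all variables. The methods of [7, 20] and the FITS³ algorithm of Zhao, Dong, Zhao and Wu [21] remove a group forever once it vanishes or becomes small. FITS³ uses only matrix-vector products with the surviving columns, so its iterations become cheaper as the support shrinks. It is shown in [21] to converge to a stationary point under a KŁ assumption, and it performs well after a few warm-up iterations. However, a discarded true group is never recovered. The possible gain from shrinking therefore depends on how many groups can be discarded safely after $T$ iterations.

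Earlier work bears on this question in three ways.

- Safe screening rules [12] give sufficient conditions for discarding variables that vanish at the solution of a convex model.
- Signals chosen after the matrix are known to be harder. Rauhut [14] showed that thresholding and orthogonal matching pursuit lose their near-optimal guarantees when one random matrix must serve all signals. This is the closest result we know, and it concerns two specific algorithms. Chen, Li, Tian and Zhu [3] proved a quadratic sample lower bound for variable selection using adversarial noise. Our noise is independent, as in their partially adaptive model.
- Lower bounds for arbitrary randomized matrix-vector algorithms are known for eigenvectors, sampling and linear systems [15, 4, 5]. The estimation bounds of [2] treat a fixed number of coordinatewise first-order steps with an independent signal. These results concern accurate estimation, whereas a shrinking method need only name some inactive groups.

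We answer the question for the matrix, signal and noise distributions of [21, Section 5], without requiring the signal to be independent of the matrix. In the regime of the abstract we prove the following.

1. After $\gamma T^*$ rounds of gradient evaluations, with $0<\gamma<1$, at most $r^{\gamma+o(1)}$ groups can be discarded safely in the worst case (Theorems 4.1 and 4.2). The method may be randomized, may evaluate $r^{o(1)}$ gradients per round, and may start from an accurate point. Thus a safe shrinking method runs at essentially full scale for $(1-o(1))T^*$ iterations.
2. Suppose that the groups are much longer than $\log r$, that the noise is small, and that either a warm start is given or $\bar\delta>4\bar\nu(1-\bar\nu)$. Then $r^{\gamma-o(1)}$ groups can be discarded safely at time $\gamma T^*$, and all inactive groups at time $(1+o(1))T^*$ (Theorem 5.1).

Under the conditions of item 2, gradual shrinking therefore gives no leading-order gain in the worst case over finding the support first and shrinking once.

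Section 2 fixes the setting. Section 3 builds the hard instance, and Section 4 proves the lower bound. Section 5 gives the matching algorithm and its analysis.

## 2. Notation and preliminary

All groups have size $l$, so $n=rl$. We write $\mathcal S(x)$ for the set of nonzero groups of $x$, and call the groups in $\mathcal S(\underline x)$ active. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_{2,1}=\sum_g\|x_g\|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. Put

$$P=A^\top A,\qquad \delta=\frac mn,\qquad \theta(\nu,\delta)=\sqrt{\frac{\nu(1-\delta)}{\delta(1-\nu)}}.$$

We always assume $sl\le m\le n/2$ and $0<\sigma\le1$.

**Assumption 2.1.** The random triple $(A,\underline x,\varepsilon)$ satisfies the following conditions.

(i) $AA^\top=I_m$, and $P$ is a uniformly distributed orthogonal projector of rank $m$.

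(ii) $\mathcal S(\underline x)$ is a uniform $s$-subset of $\mathcal G$. Given this set, the entries of $\underline x$ on it are independent $N(0,1)$ variables.

(iii) $\varepsilon\sim N(0,\sigma^2I_m)$ is independent of $(A,\underline x)$.

We call such a triple an *admissible instance*. The default test problems of [21] are admissible, with $m=n/2$, $\sigma=10^{-3}$, and $\underline x$ independent of $A$.

Asymptotic statements refer to the following regime, and "w.h.p." means with probability tending to one.

**Assumption 2.2.** As $r\to\infty$, we have $m/n\to\bar\delta$, $s/r\to\bar\nu\in(0,\bar\delta)$ and $\log(n/\sigma)=r^{o(1)}$.

In this regime $\bar\theta:=\theta(\bar\nu,\bar\delta)$ lies in $(0,1)$, and $T^*=\log r/\log\bar\theta^{-2}$.

**Definition 2.1.** Let $1\le T\le Q$. A *$(T,Q)$-method* is a measurable randomized procedure that accesses $A$ and $b$ only as follows. In each of $T$ rounds it chooses a batch of points and receives $\nabla f$ at these points. It uses at most $Q$ points in total, and it may be given a starting point $x^0$. It outputs a set $\mathcal D\subseteq\mathcal G$ of discarded groups. The output is *safe* if $\mathcal D\cap\mathcal S(\underline x)=\emptyset$.

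**Remark 2.1.** Step 4 of FITS³ uses a subvector of $\nabla f(z^k)$, and no other step needs information about the data. Each iteration thus costs one gradient, whatever $\psi$, $p$ and the parameters are. The rule for $\alpha$ in [21] uses $A^\top b=-\nabla f(0)$.

Since $AA^\top=I$, the minimizer of $f(x)+\frac\mu2\|x-v\|^2$ is $v-\nabla f(v)/(1+\mu)$. Hence each step of the usual ADMM warm start also costs one gradient. Methods that factorize submatrices of $A$ are not covered.

We use two known facts. The first follows from [17, Lemma 5.3.2] and a $1/4$-net of the unit sphere of $\mathbb R^d$.

**Lemma 2.1.** Let $P'$ be an orthogonal projector of rank $m'$ in $\mathbb R^{n'}$, and let $X\in\mathbb R^{n'\times d}$ have orthonormal columns. Suppose that one of them is fixed and the other is uniformly distributed. If $t>0$ and $d+t\le cm'$, then with probability at least $1-2e^{-t}$,

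$$\Big\|X^\top P'X-\frac{m'}{n'}I\Big\|\le \frac{C\sqrt{m'(d+t)}}{n'}.$$

**Lemma 2.2** (Gordon [8]). Let $\Omega$ be a closed subset of the unit sphere of $\mathbb R^n$, and put $\operatorname{wd}(\Omega)=\mathbb E\max_{x\in\Omega}\langle u,x\rangle$ with $u\sim N(0,I_n)$. If $a=\sqrt{k-1}-\operatorname{wd}(\Omega)>0$, then a uniform subspace of codimension $k$ meets $\Omega$ with probability at most $3.5e^{-a^2/18}$.

## 3. Hard instance

We first explain why some dependence between signal and matrix is necessary for long groups.

**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold, with $l/\log r\to\infty$. If $\underline x$ is independent of $A$, then w.h.p. the $s$ groups of $A^\top b$ with the largest norms are exactly the active groups.

*Proof.* Write $\varepsilon=A\zeta$ with an independent $\zeta\sim N(0,\sigma^2I_n)$, and put $v=\underline x+\zeta$. Then $A^\top b=Pv$. The component of $Pv$ orthogonal to $v$ has a uniform direction. Hence we may write $Pv=\kappa_1v+\kappa_2u$, where $u\sim N(0,I_n)$ is independent of $v$. In probability, $\kappa_1\to\bar\delta$ and $\kappa_2=O(1)$.

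Chi-square tail bounds and a union bound give, uniformly in $g$,

$$\|(Pv)_g\|^2/l=\kappa_1^2\big(\mathbf 1_{g\in\mathcal S(\underline x)}+\sigma^2\big)+\kappa_2^2+o(1).\qquad\square$$

### 3.1. Alternating products

Let $\Pi$ be a fixed orthogonal projector of rank $N$, with $1\le N\le m$. Put $\nu=N/n$, $\theta=\theta(\nu,\delta)\le1$ and $F=\ker\Pi$. Define

$$U=\frac{P-\delta I}{\sqrt{\delta(1-\delta)}},\qquad V=\frac{\Pi-\nu I}{\sqrt{\nu(1-\nu)}}.$$

Let $(P_k,\pi_k,U_k)$ stand for $(P,\delta,U)$ when $k$ is even, and for $(\Pi,\nu,V)$ when $k$ is odd. Set

$$W_0=I,\qquad W_{k+1}=U_kW_k.$$

A direct calculation gives

$$U_k^2=I+\lambda_kU_k,\qquad \lambda_k=\frac{1-2\pi_k}{\sqrt{\pi_k(1-\pi_k)}}\in[0,\nu^{-1/2}].$$

Consequently, for every $x$,

$$\operatorname{span}\{W_kx,W_{k+1}x\}\ \text{ is invariant under }P_k. \tag{3.1}$$

The next lemma drives both the lower and the upper bound. It is a quantitative form of asymptotic freeness [18]. Its proof uses a block version of the reductions in [6, 10].

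**Lemma 3.1.** Let $\Gamma$ be a fixed $\Pi$-invariant subspace of dimension at most $d$. Let $K\ge2$ and $t\ge1$ satisfy $K^5(d+t)\le cN$, and put $\omega=\sqrt{(d+t)/n}$. With probability at least $1-2Ke^{-t}$, the following hold.

(i) $|\langle y,W_kx\rangle|\le CK\omega\|x\|\|y\|$ for all $x,y\in\Gamma$ and all odd $k\le K$.

(ii) $\frac14\sum_k\|x_k\|^2\le\big\|\sum_{k=1}^KW_kx_k\big\|^2\le4\sum_k\|x_k\|^2$ for all $x_1,\dots,x_K\in\Gamma$.

(iii) $|\langle y,z\rangle|\le CK^{3/2}\omega\|y\|\|z\|$ for all $y\in\Gamma\cap F$ and $z\in\sum_{k=1}^KW_k\Gamma$.

*Proof.* We may assume $\dim\Gamma=d$. Let the columns of $X_0$ be an orthonormal basis of $\Gamma$. For $k<K$, define

$$H_k=X_k^\top P_kX_k,\qquad X_{k+1}=(P_kX_k-X_kH_k)(H_k-H_k^2)^{-1/2}.$$

Let $\mathcal L_k$ be the span of the columns of $X_0,\dots,X_{k-1}$. The span of $X_k$ and $X_{k+1}$ is $P_k$-invariant. Starting from $\mathcal L_0=\{0\}$ and $\mathcal L_1=\Gamma$, induction shows that $\mathcal L_k$ is $P_k$-invariant and that all the columns constructed are orthonormal. The rank of $P_k$ on $\mathcal L_k^\perp$ lies between $\pi_kn-kd$ and $\pi_kn$.

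We next use rotation invariance. For even $k$, the construction of $X_0,\dots,X_k$ has revealed $P$ only on $\mathcal L_k$, so its restriction to $\mathcal L_k^\perp$ is conditionally uniform. For odd $k$, the block $X_k$ is a uniform frame in $\mathcal L_k^\perp$, conditionally on $X_j$ and $H_j$ for $j<k$.

In both cases $0\prec H_k\prec I$ almost surely, so the construction is well defined, and Lemma 2.1 applies. With the stated probability, for all $k<K$,

$$\|H_k-\pi_kI\|\le C\sqrt{\pi_k}\,\omega+Ckd/n\le C\sqrt{\pi_k}\,\omega .$$

Thus $D_k=X_k^\top U_kX_k$ has norm at most $\omega_0:=C\omega$. Put $\Lambda=2\nu^{-1/2}$. By the hypothesis on $K$, we may assume $\Lambda\omega_0\le K^{-5/2}/16$.

With $B_j=(I+\lambda_jD_j-D_j^2)^{1/2}$, we have $\|B_j-I\|\le\Lambda\omega_0$ and

$$U_jX_j=X_jD_j+X_{j+1}B_j,\qquad U_jX_{j+1}=X_jB_j+X_{j+1}(\lambda_jI-D_j). \tag{3.2}$$

Also $VX_0=X_0(X_0^\top VX_0)$ and $\|V\|\le\Lambda$. Expand $W_kX_0=\sum_{j\le k}X_jR_{jk}$, and set

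$$a_k=\sum_{k-j\text{ even}}\|R_{jk}-\mathbf 1_{j=k}I\|,\qquad a_k'=\sum_{k-j\text{ odd}}\|R_{jk}\|.$$

Apply $U_k$ to this expansion. If $k-j$ is even, use the first identity in (3.2). If $k-j$ is odd, use the second with $j-1$ in place of $j$, or the formula for $VX_0$ when $j=0$. This gives

$$\begin{aligned}
a_{k+1}&\le(1+\Lambda\omega_0)a_k+\Lambda\omega_0+\Lambda a_k',\\
a'_{k+1}&\le(1+\Lambda\omega_0)a'_k+\omega_0(1+a_k).
\end{aligned}$$

Since $a_0=a_0'=0$ and $(1+\Lambda\omega_0)^K\le2$, induction yields

$$a_k'\le4k\omega_0,\qquad a_k\le4k^2\Lambda\omega_0\le1\qquad(k\le K).$$

For odd $k$ we have $\|X_0^\top W_kX_0\|=\|R_{0k}\|\le a_k'$, which proves (i). Next, $\|W_kX_0-X_k\|\le a_k+a_k'\le1/(2\sqrt K)$. Orthonormality and the Cauchy–Schwarz inequality give (ii).

Finally, if $y\in F$ and $k\ge2$ is even, then $\langle y,W_kx\rangle=-\sqrt{\nu/(1-\nu)}\,\langle y,W_{k-1}x\rangle$. So for $y\in\Gamma\cap F$, the bound in (i) holds for all $1\le k\le K$. Summing these bounds and using (ii) proves (iii). $\square$

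### 3.2. Masking some active groups

Fix an integer $T\ge1$. Define a linear map $M:F\to\operatorname{ran}\Pi$ by

$$Mw=\frac1{\sqrt{\nu(1-\nu)}}\sum_{k=1}^T(-\theta)^{-k}\,\Pi W_{2k-1}w .$$

**Lemma 3.2.** For every $w\in F$,

$$P(w+Mw)=(-\theta)^{-T}PW_{2T}w. \tag{3.3}$$

If Lemma 3.1(ii) holds with $K\ge2T$, then $\|Mw\|\le3\sqrt T\,\theta^{-T}\|w\|$ for all $w\in\Gamma\cap F$.

*Proof.* By the definition of $V$,

$$\frac{\Pi W_{2k-1}}{\sqrt{\nu(1-\nu)}}=W_{2k}+\sqrt{\frac\nu{1-\nu}}\,W_{2k-1}.$$

This gives the norm bound. Since $PU=\sqrt{(1-\delta)/\delta}\,P$, multiplying the right side by $P$ gives $PW_{2k}+\theta PW_{2k-2}$. The sum for $PMw$ therefore telescopes to $(-\theta)^{-T}PW_{2T}w-Pw$. $\square$

Adding $Mw$ thus moves the contribution of $w$ to position $2T$ of the chain $w,W_1w,W_2w,\dots$. We shall see that a round of gradients moves back by at most two positions.

**Construction 1.** Let $1\le h\le s/2$. Draw $A$ as in Assumption 2.1(i), and make the following choices independently of it.

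1. Choose disjoint sets $\mathcal K,\mathcal J\subset\mathcal G$ of sizes $s-h$ and $h$, uniformly. Let $\Pi$ be the coordinate projector onto $\mathcal K$, so that $\nu=(s-h)/r$.
2. Draw independent standard Gaussian vectors $x^0$ and $\xi$, supported on $\mathcal K$ and $\mathcal J$ respectively.
3. For $z\in\operatorname{ran}\Pi$ with $\|z\|\le\|x^0\|/2$, let $\kappa(z)$ be the positive solution of $\|z+\kappa x^0\|=\|x^0\|$. For other $z$, put $\kappa(z)=1$.
4. Draw independent noise $\varepsilon\sim N(0,\sigma^2I_m)$, and set

$$\underline x=\begin{cases}\xi+M\xi+\kappa(M\xi)x^0,&\|M\xi\|\le\|x^0\|/2,\\ \xi+x^0,&\text{otherwise}.\end{cases}$$

The method is given the starting point $x^0$, so it knows $\mathcal K$. The groups in $\mathcal J$ are the hidden ones.

**Lemma 3.3.** Construction 1 is admissible.

*Proof.* Only Assumption 2.1(ii) needs checking. Condition on $(\mathcal K,\mathcal J,\xi)$, and let $O$ be an orthogonal map that is the identity on $F$. The substitution $(P,x^0)\mapsto(OPO^\top,Ox^0)$ preserves the joint law and sends $\Pi\underline x$ to $O\Pi\underline x$.

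Hence the law of $\Pi\underline x$ is rotation invariant in $\operatorname{ran}\Pi$. Since $\|\Pi\underline x\|=\|x^0\|$, this vector is standard Gaussian. Finally, $(I-\Pi)\underline x=\xi$. $\square$

## 4. Lower bound analysis

Throughout this section we use Construction 1, with $\theta=\theta((s-h)/r,\delta)$, and fix a $(T,Q)$-method. Let $0<\rho\le1$, and assume

$$C_*\,\rho^{-1}Q^2T^4\log n\,\log(n/\sigma)\ \le\ h\ \le\ c_*\,s\,\theta^{2T}/T, \tag{4.1}$$

where $C_*$ is a sufficiently large and $c_*$ a sufficiently small absolute constant. Since $N\ge h$ and $Q\ge T$, Lemma 3.1 applies whenever $K\le4T$, $d\le2Q+2$ and $t=3\log n$.

We want to bound the probability of the event

$$\mathcal B=\big\{\#\mathcal D\ge\rho r\ \text{ and }\ \#(\mathcal D\cap(\mathcal K\cup\mathcal J))<\rho h/4\big\}.$$

We first smooth $\xi$ slightly. We then simulate the method from a few linear measurements of the smoothed vector. Finally we show that so few measurements cannot avoid $\mathcal J$.

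Write $\varepsilon=A\zeta$ with an independent $\zeta\sim N(0,\sigma^2I_n)$, so that $\nabla f(x)=P(x-\underline x-\zeta)$. Let $\sigma_1=\sigma/n^2$ and $w=\xi+\zeta'$, where $\zeta'\sim N(0,\sigma_1^2I_F)$ is drawn independently. Define

$$G(x)=P\big(x-\zeta-\kappa(Mw)x^0\big)-(-\theta)^{-T}PW_{2T}w. \tag{4.2}$$

**Lemma 4.1.** Replacing $\nabla f$ by $G$ changes the probability of $\mathcal B$ by at most $C/n$. Moreover, $\|x^0-\underline x\|\le C\sqrt{Thl}\,\theta^{-T}$ with probability at least $1-C/n$.

*Proof.* Apply Lemmas 3.1 and 3.2 conditionally, with $\Gamma=\operatorname{span}\{\xi,\zeta'\}$. Together with chi-square tail bounds, they show that with probability at least $1-C/n$,

$$\|\xi\|\le2\sqrt{hl},\qquad\|\zeta'\|\le2\sigma_1\sqrt n,\qquad\|x^0\|\ge\tfrac12\sqrt N,$$

$$\|M|_\Gamma\|\le3\sqrt T\theta^{-T}\le3\sqrt{c_*s/h}.$$

For small $c_*$, both $M\xi$ and $Mw$ then lie in the ball of radius $\|x^0\|/2$. On that ball,

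$$z+\kappa(z)x^0=z^\perp+\sqrt{\|x^0\|^2-\|z^\perp\|^2}\ \frac{x^0}{\|x^0\|},$$

where $z^\perp$ is the component of $z$ orthogonal to $x^0$. This map is $2$-Lipschitz and sends $0$ to $x^0$, which proves the second assertion.

It also follows that $x'=w+Mw+\kappa(Mw)x^0$ satisfies $\|x'-\underline x\|\le C\sigma/n$. By (3.3), $G(x)=P(x-x'-\zeta)$. Conditionally on everything except $\zeta$, the laws of $x'+\zeta$ and $\underline x+\zeta$ are within total variation distance $\|x'-\underline x\|/(2\sigma)\le C/n$. $\square$

The next lemma is the main step. It reveals a random rotation only as it is needed, a device familiar from matrix-vector lower bounds [4, 5].

**Lemma 4.2.** Fix $\mathcal K$, $x^0$ and $\zeta$. There is a randomized procedure that accesses a vector $w\in F\setminus\{0\}$ only through $\|w\|$ and at most $L=\lceil CQ^2T^3\log n\rceil$ adaptively chosen inner products, and has the following property. For every $w$, its output is within total variation distance $C/n$ of the output of the method run with $G$ and a uniform $P$.

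*Proof.* **An internal model.** Fix a unit vector $e\in F$ and put $\tilde w=\|w\|e$. Draw a uniform projector $\tilde P$ of rank $m$, and form $\tilde W_k$ and $\tilde M$ from $(\tilde P,\Pi)$. Let $\Phi$ be independent of $\tilde P$ and uniform among the orthogonal maps that commute with $\Pi$ and send $\tilde w$ to $w$. Then $P=\Phi\tilde P\Phi^\top$ is uniform, and

$$G(x)=\Phi\Big[\tilde P\,\Phi^\top(x-\zeta-\kappa x^0)-(-\theta)^{-T}\tilde P\tilde W_{2T}\tilde w\Big]. \tag{4.3}$$

The number $\kappa=\kappa(Mw)$ is determined by $\tilde M\tilde w$ and $\Phi^\top x^0$. It therefore suffices to evaluate $\Phi^\top$ at $x^0$, and then $\Phi^\top$ and $\Phi$ once for each gradient.

Draw in advance independent standard Gaussian vectors $u_1,\dots,u_Q\in F$ and $u_0',\dots,u_Q'\in\operatorname{ran}\Pi$. Let $\Gamma$ be the span of these vectors and $e$. This subspace is $\Pi$-invariant, is independent of $\tilde P$, and has dimension at most $2Q+2$.

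Put $Z=\sum_{k=1}^{4T}\tilde W_k\Gamma$, which is $\Pi$-invariant by (3.1). By Lemma 3.1(iii), with probability at least $1-C/n$,

$$|\langle y,z\rangle|\le\omega_1\|y\|\|z\|\quad(y\in\Gamma\cap F,\ z\in Z),\qquad \omega_1^2=\frac{CT^3Q\log n}{n}\le\frac14. \tag{4.4}$$

**Revealing $\Phi$.** We maintain $\Pi$-invariant subspaces $\tilde E$ and $E=\Phi\tilde E$ on which $\Phi$ and $\Phi^\top$, respectively, are known. Initially both are $\{0\}$. Let $\tilde w^\perp$ and $w^\perp$ be the components of $\tilde w$ and $w$ orthogonal to these subspaces. They have equal norms. Given what has been revealed, the rest of $\Phi$ is uniform subject to commuting with $\Pi$ and sending $\tilde w^\perp$ to $w^\perp$.

To evaluate $\Phi^\top$ or $\Phi$ at a vector, split it into its components in $\operatorname{ran}\Pi$ and $F$, and orthogonalize each against the known subspace. At most two new unit vectors remain. Each is treated by one of the following rules, after which the known subspaces are enlarged.

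(a) *The vector lies in $\operatorname{ran}\Pi$.* Its image is a uniform unit vector in the unrevealed part of $\operatorname{ran}\Pi$, so no access to $w$ is needed. When evaluating $\Phi^\top$, generate this image by projecting an unused $u_i'$ onto $\tilde E^\perp$ and normalizing.

(b) *We need $\Phi^\top v$ for $v\in F\cap E^\perp$.* Measure $\eta=\langle v,w\rangle$. The image must be uniform among the unit vectors of $F\cap\tilde E^\perp$ whose inner product with $\tilde w$ is $\eta$. Generate it as

$$\eta\,\tilde w^\perp/\|\tilde w^\perp\|^2+a\,u_i^\perp .$$

Here $u_i^\perp$ is the component of an unused $u_i$ orthogonal to $\tilde E+\mathbb R\tilde w$, and $a\ge0$ normalizes the sum. The first term is omitted if $\tilde w^\perp=0$.

(c) *We need $\Phi\tilde v$ for $\tilde v\in F\cap\tilde E^\perp$.* The image must be uniform among the unit vectors of $F\cap E^\perp$ whose inner product with $w$ is $\eta=\langle\tilde v,\tilde w\rangle$. Draw a uniform subspace $Y\subset F\cap E^\perp$ of dimension $d_1=\lceil8n\omega_1^2\rceil$; condition (4.1) leaves enough room. Measure the projection $w_Y$ of $w$ onto $Y$, using $d_1$ inner products.

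If $\|w_Y\|\ge|\eta|$, choose uniformly a unit vector in $Y$ whose inner product with $w$ is $\eta$. Otherwise declare a *failure*.

Consider the ideal procedure that, at a failure, looks at $w$ and samples the required image exactly. Its output in (c) has the prescribed inner product. Its law is also invariant under the orthogonal maps of $F\cap E^\perp$ that fix $w^\perp$. Hence this law is the required one, and the ideal procedure simulates (4.3) exactly.

The actual procedure stops at a failure. It uses at most $Q(1+d_1)\le L$ inner products, so it remains to bound the probability of a failure.

**Location of the revealed space.** Each evaluation of $\Phi^\top$ by rule (a) or (b) replaces $\tilde E$ by $\tilde E+\mathbb Rv_0$, for some $v_0\in\Gamma$ that lies in $F$ or in $\operatorname{ran}\Pi$. Let $\Gamma_0\subseteq\Gamma\cap\tilde E$ be the span of these vectors so far. It is $\Pi$-invariant.

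In each round, perform all evaluations of $\Phi^\top$ first. We claim that throughout round $j$,

$$\tilde E\subseteq\sum_{k=0}^{2j}\tilde W_k\Gamma_0+\operatorname{span}\{\tilde W_k\tilde w:\ 2T-2j<k\le2T+2j\}. \tag{4.5}$$

This holds with $j=0$ after the evaluation of $\Phi^\top x^0$. In round $j$, the evaluations of $\Phi^\top$ preserve the inclusion for $j-1$, because they enlarge $\Gamma_0$ as well.

By (3.1), each bracket in (4.3) then lies in

$$\sum_{k=0}^{2j-1}\tilde W_k\Gamma_0+\operatorname{span}\{\tilde W_k\tilde w:\ 2T-2j+2\le k\le2T+2j-1\}.$$

Splitting the brackets by $\Pi$ and using (3.1) again proves (4.5). Since $j\le T$, the second term of (4.5) never includes $k=0$. Therefore $\tilde E\subseteq\Gamma_0+Z$ at all times. The same inclusion holds for every vector submitted to rule (c).

**Failures are unlikely.** Assume (4.4). Let $w_0\in\Gamma\cap F$ be the component of $\tilde w$ orthogonal to $\Gamma_0$. Take any $\tilde v\in(\Gamma_0+Z)\cap F$ orthogonal to $\Gamma_0$. By $\Pi$-invariance, $\tilde v=z-y$ with $z\in Z\cap F$ and $y\in\Gamma_0\cap F$.

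Then $\|y\|^2=\langle y,z\rangle\le\omega_1\|y\|\|z\|$, so $\|\tilde v\|^2\ge(1-\omega_1^2)\|z\|^2$. It follows that

$$|\langle\tilde v,\tilde w\rangle|=|\langle z,w_0\rangle|\le\frac{\omega_1}{\sqrt{1-\omega_1^2}}\,\|\tilde v\|\,\|w_0\|. \tag{4.6}$$

Applying (4.6) to the projection of $w_0$ onto $\tilde E$ gives

$$\|\tilde w^\perp\|^2\ge\frac{1-2\omega_1^2}{1-\omega_1^2}\,\|w_0\|^2 .$$

Applying (4.6) to the unit vector in rule (c) now gives $|\eta|\le2\omega_1\|w^\perp\|$.

The subspace $Y$ is drawn afresh. By Lemma 2.1, except with conditional probability $2e^{-cd_1}$,

$$\|w_Y\|^2\ge\frac{d_1}{2n}\|w^\perp\|^2\ge4\omega_1^2\|w^\perp\|^2\ge\eta^2.$$

We may take the constant in (4.4) so large that $2Qe^{-cd_1}\le1/n$. The total probability of a failure is then at most $C/n$. $\square$

The last lemma is a counting argument in the spirit of lower bounds for adaptive sensing [1, 13].

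**Lemma 4.3.** Fix $\mathcal K$. Suppose that a randomized procedure computes $\mathcal D$ from $\|w\|$ and $L$ adaptive inner products with $w=\xi+\zeta'$. Then $\mathbb P(\mathcal B)\le C/n$.

*Proof.* Fix the randomness of the procedure. We may assume that it uses exactly $L$ orthonormal directions $v_1,\dots,v_L\in F$. By (4.1), $L+2\le\dim F$. Its output is a function $\mathcal D(y)$ of

$$y=(y_0,\dots,y_L)=\big(\|w\|^2,\langle v_1,w\rangle,\dots,\langle v_L,w\rangle\big).$$

We claim that, given $(\mathcal J,\xi)$, the density of $y$ is at most

$$p_*=(2\pi\sigma_1^2)^{-L/2}(2\sigma_1^2)^{-1}.$$

Suppose first that the directions are fixed. Then $y_1,\dots,y_L$ are independent normal variables of variance $\sigma_1^2$, and $y_0-\sum_{i\ge1}y_i^2$ is independent of them. This difference contains, as an independent summand, the squared norm of a planar Gaussian vector with covariance $\sigma_1^2I_2$. Whatever the mean of that vector, its squared norm has density at most $(2\sigma_1^2)^{-1}$. The claim follows in this case.

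For adaptive directions, integrate in polar coordinates and then slice each sphere successively along $v_1,v_2,\dots$. The density at $y$ is the average of the density of $w$ over the sphere

$$\{w:\ \|w\|^2=y_0,\ \langle v_i(y),w\rangle=y_i\ \text{ for } 1\le i\le L\},$$

multiplied by a Jacobian that does not depend on the directions. It thus equals the density at $y$ for the fixed directions $v_i(y)$. This proves the claim.

Now fix $y$. The event $\mathcal B$ requires $\mathcal D(y)$ to contain at least $\rho r/2$ groups outside $\mathcal K$. For uniform $\mathcal J$, the count $\#(\mathcal D(y)\cap\mathcal J)$ is then hypergeometric with mean at least $\rho h/2$. By the Chernoff bound, it is below $\rho h/4$ with probability at most $e^{-\rho h/16}$.

Except with probability $C/n$, we have $\|w\|\le R:=3\sqrt n$, and then $y$ lies in a box of volume $R^2(2R)^L$. Integrating over this box gives

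$$\mathbb P(\mathcal B)\le\frac Cn+p_*R^2(2R)^Le^{-\rho h/16}\le\frac Cn+\Big(\frac{3n^{5/2}}\sigma\Big)^{L+2}e^{-\rho h/16}.$$

By (4.1), the last term is at most $1/n$. $\square$

We can now state the lower bound.

**Theorem 4.1.** Let $l\ge1$, $sl\le m\le n/2$, $0<\sigma,\rho\le1$ and $1\le h\le s/2$, and suppose that (4.1) holds. On the admissible instance of Construction 1, every $(T,Q)$-method that is given $x^0$ satisfies

$$\mathbb P\Big(\#\mathcal D\ge\rho r\ \text{ and }\ \#\big(\mathcal D\cap\mathcal S(\underline x)\big)<\rho h/4\Big)\le\frac Cn .$$

*Proof.* Almost surely $\mathcal S(\underline x)=\mathcal K\cup\mathcal J$, so the event is $\mathcal B$. Replace $\nabla f$ by $G$ using Lemma 4.1.

Given $\mathcal K$, the three objects $P$, $(x^0,\zeta)$ and $(\mathcal J,w)$ are independent. We may therefore condition on $(\mathcal K,x^0,\zeta)$ and replace the method by the procedure of Lemma 4.2. Lemma 4.3 then gives the bound. $\square$

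**Theorem 4.2.** Let Assumption 2.2 hold, let $0<\gamma<\gamma'<1$, and put $T=\lfloor\gamma T^*\rfloor$. There are admissible instances and starting points with $\|x^0-\underline x\|/\|\underline x\|\to0$ in probability such that every $(T,Q)$-method with $Q=r^{o(1)}$ satisfies

$$\mathbb P\big(\#\mathcal D\ge r^{\gamma'}\text{ and }\mathcal D\text{ is safe}\big)\to0 .$$

*Proof.* Take $h=\lfloor r^{1-(\gamma+\gamma')/2}\rfloor$ and $\rho=r^{\gamma'-1}$. Then $\theta\to\bar\theta$, and

$$s\theta^{2T}/T=r^{1-\gamma+o(1)},\qquad\rho h=r^{(\gamma'-\gamma)/2+o(1)}.$$

Hence (4.1) holds for large $r$, and Theorem 4.1 applies. By Lemma 4.1, w.h.p.

$$\|x^0-\underline x\|^2/\|\underline x\|^2\le r^{-(\gamma'-\gamma)/2+o(1)}.\qquad\square$$

**Remark 4.1.** Suppose that FITS³ spends $k_0$ gradients on initialization. Its working set $\tilde{\mathcal S}^k$ is determined by $k_0+k$ gradients, and all later iterates vanish outside this set. On the instances of Theorem 4.2, the following alternative holds w.h.p. for any choice of parameters. Either $\#\tilde{\mathcal S}^k>r-r^{\gamma'}$ whenever $k_0+k\le\gamma T^*$, or the output and any limit of FITS³ miss an active group.

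If $T$, $Q$ and $\rho$ are fixed, then (4.1) allows $h$ to be a fixed fraction of $s$. On those instances, a method that halves the scale within a bounded number of gradients loses a fixed fraction of the active groups.

## 5. Algorithm and convergence analysis

In this section Assumption 2.2 holds and $l/\log r\to\infty$. We now put $\nu=s/r$ and $\theta=\theta(\nu,\delta)$. Constants may depend on $\bar\nu$ and $\bar\delta$.

The algorithm below uses the thresholding step of FITS³, but it lets a thresholded group return. It is a group hard thresholding version of orthogonal AMP [11], and it takes $s$ as known. The state evolution usually used for such iterations assumes an independent signal, so we give a direct analysis.

**Algorithm 1.** Given $x^0$, repeat the following steps for $k=0,1,\dots$

1. Compute $y^k=x^k-\delta^{-1}\nabla f(x^k)$.
2. Set $\mathcal S^k=\{g:\|y^k_g\|\ge\sqrt l/2\}$. Let $\tilde y^k$ equal $y^k$ on $\mathcal S^k$ and zero elsewhere.
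3. Set $x^{k+1}=(\tilde y^k-\nu y^k)/(1-\nu)$.

**Lemma 5.1.** There are constants $c_0,C_0>0$ with the following property. For each fixed integer $K\ge1$ and each $\omega_2>0$, there is $\chi>0$ such that w.h.p., simultaneously for all coordinate projectors $\Pi$ onto $s$ groups:

(i) the eigenvalues of $\Pi P\Pi$ on $\operatorname{ran}\Pi$ are at least $c_0$;

(ii) $\|W_k\|\le C_0(k+1)$ for $k\le2K$;

(iii) $|\langle y,W_kx\rangle|\le\omega_2\|x\|\|y\|$ for odd $k<2K$, whenever $x$ and $y$ each have at most $\chi r$ nonzero groups.

*Proof.* There are only $2^r=e^{o(n)}$ sets of groups, so failure probabilities that are exponentially small in $n$ survive a union bound. For (iii), apply Lemma 3.1(i) with $t=\chi n$ to every coordinate subspace formed by at most $2\chi r$ groups, and choose $\chi$ small.

For (i) and (ii), write $\delta=\sin^2\phi_\delta$ and $\nu=\sin^2\phi_\nu$, with angles in $(0,\pi/4]$. For a single $\Pi$, rotation invariance lets us regard $P$ as fixed and $\operatorname{ran}\Pi$ as uniform. Given a small $\mu>0$, let

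$$\Omega=\big\{x:\ \|x\|=1,\ \big|\arcsin\|Px\|-\phi_\delta\big|\ge\phi_\nu+\mu\big\}.$$

Splitting a Gaussian vector by $P$ gives $\operatorname{wd}(\Omega)\le\sqrt n\cos(\phi_\nu+\mu)+C$. The codimension of $\operatorname{ran}\Pi$ is $n\cos^2\phi_\nu$. By Lemma 2.2 and the union bound, w.h.p. all eigenvalues in (i) lie in any prescribed neighborhood of the interval with endpoints

$$\sin^2(\phi_\delta\pm\phi_\nu)=\delta+\nu-2\delta\nu\pm2\sqrt{\delta(1-\delta)\nu(1-\nu)}.$$

These are the edges of Wachter's law [19]. Their limits lie in $(0,1)$, which proves (i).

Take an orthonormal eigenbasis of $\Pi P\Pi$ on $\operatorname{ran}\Pi$. The planes $\operatorname{span}\{v,Pv\}$, with $v$ in this basis, are mutually orthogonal and invariant under $P$ and $\Pi$. On the plane with eigenvalue $\lambda$, the map $VU$ has determinant $1$ and trace

$$2a=\frac{\lambda-\delta-\nu+2\delta\nu}{\sqrt{\delta(1-\delta)\nu(1-\nu)}}.$$

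Thus $a$ lies in an arbitrarily small neighborhood of $[-1,1]$. By the Cayley–Hamilton theorem,

$$(VU)^k=\mathsf U_{k-1}(a)\,VU-\mathsf U_{k-2}(a)\,I$$

on this plane, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. Since $|\mathsf U_j|\le j+1$ on $[-1,1]$, we may choose $\mu$ so that $|\mathsf U_j(a)|\le2(j+1)$ for $j\le K$.

On the orthogonal complement of these planes, $\Pi=0$ and $\|VU\|\le\theta\le1$. As $W_{2k}=(VU)^k$ and the norms of $U$ and $V$ are bounded, (ii) follows. $\square$

**Lemma 5.2.** There is $\eta_0>0$ with the following property. Let $\sigma\le\eta_0$ and $\vartheta\in(\bar\theta,1)$. On every admissible instance, w.h.p., every $x^0$ with $\|x^0-\underline x\|\le\eta_0\sqrt n$ yields

$$\#\big(\mathcal S^k\,\triangle\,\mathcal S(\underline x)\big)\le C_\vartheta\,r\,\vartheta^{2k}\qquad\text{for all }k\ge0 .$$

*Proof.* Let $\Pi$ project onto the active groups. Let $\hat x$ minimize $f$ on $\operatorname{ran}\Pi$, and put $\hat z=-\nabla f(\hat x)$. Then $\Pi\hat z=0$ and $P\hat z=\hat z$. The vectors

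$$x^*=\hat x-\frac{\nu}{\delta-\nu}\hat z,\qquad y^*=\hat x+\frac{1-\nu}{\delta-\nu}\hat z$$

satisfy $y^*=x^*-\delta^{-1}\nabla f(x^*)$ and $x^*=(\Pi y^*-\nu y^*)/(1-\nu)$.

Given $(A,\underline x)$, both $x^*-\underline x$ and $y^*-\underline x$ are linear in $\varepsilon$. By Lemma 5.1(i), their covariances are at most $C\sigma^2I$. Also, w.h.p. all active groups of $\underline x$ have norm at least $\frac56\sqrt l$. For small $\eta_0$ we therefore have, w.h.p., $\|x^*-\underline x\|\le C\sigma\sqrt n$ and

$$\|y_g^*\|\ge\tfrac23\sqrt l\quad(g\text{ active}),\qquad\|y_g^*\|\le\tfrac13\sqrt l\quad(g\text{ inactive}). \tag{5.1}$$

Put $e^k=x^k-x^*$ and $\mathcal M^k=\mathcal S^k\triangle\mathcal S(\underline x)$. Then $y^k-y^*=-\sqrt{(1-\delta)/\delta}\,Ue^k$, and

$$e^{k+1}=-\theta\,VUe^k+\Delta^k,\qquad\Delta^k=\frac{\tilde y^k-\Pi y^k}{1-\nu}. \tag{5.2}$$

The vector $\Delta^k$ is supported on $\mathcal M^k$. For $g\in\mathcal M^k$, (5.1) gives $\|y_g^k-y_g^*\|\ge\sqrt l/6$ and $\|y^k_g\|\le3\|y^k_g-y^*_g\|$. Hence, for a constant $C_1$,

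$$\#\mathcal M^k\le C_1\|e^k\|^2/l,\qquad\|\Delta^k\|\le C_1\|(Ue^k)_{\mathcal M^k}\|,\qquad\|e^{k+1}\|\le C_1\|e^k\|. \tag{5.3}$$

Fix $K$, and apply Lemma 5.1 with $\omega_2=\bar\theta/(4C_1K)$. By (5.3), there is $\eta>0$, depending on $K$, such that $\|e^0\|\le\eta\sqrt n$ implies $\#\mathcal M^k\le\chi r$ for all $k<K$. Unrolling (5.2) gives

$$e^k=(-\theta)^kW_{2k}e^0+\sum_{j<k}(-\theta)^{k-1-j}W_{2(k-1-j)}\Delta^j. \tag{5.4}$$

Multiply (5.4) by $U$ and restrict the result to $\mathcal M^k$. Bound the first term by Lemma 5.1(ii) and the others by Lemma 5.1(iii). For $a=\max_{k<K}\theta^{-k}\|\Delta^k\|$, this yields

$$a\le2C_0C_1K\|e^0\|+C_1\omega_2K\theta^{-1}a .$$

The coefficient of $a$ on the right is at most $1/2$ for large $r$. Thus $a\le4C_0C_1K\|e^0\|$, and (5.4) gives

$$\|e^K\|\le C_2K^3\theta^K\|e^0\|,$$

with $C_2$ independent of $K$.

Choose $K$ so that $2C_2K^3\bar\theta^K\le\vartheta^K$. For large $r$, the error then contracts by $\vartheta^K$ in $K$ steps, and the argument can be repeated. We obtain a radius $\eta(\vartheta)>0$ such that

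$$\|e^0\|\le\eta(\vartheta)\sqrt n\quad\Longrightarrow\quad\|e^k\|\le C_\vartheta\vartheta^k\|e^0\|\ \text{ for all }k. \tag{5.5}$$

Finally, let $\vartheta_0=(1+\bar\theta)/2$. Take $\eta_0$ so small that the hypotheses give $\|e^0\|\le\eta(\vartheta_0)\sqrt n$. By (5.5) for $\vartheta_0$, the error falls below $\eta(\vartheta)\sqrt n$ after a bounded number of steps. Applying (5.5) for $\vartheta$ from that step, and then (5.3), completes the proof. $\square$

A warm start is inexpensive below the uniform recovery threshold of $\ell_{2,1}$ minimization for long groups, which was studied in [16].

**Lemma 5.3.** Suppose that $\bar\delta>4\bar\nu(1-\bar\nu)$ and that $\sigma$ is at most a sufficiently small constant. On every admissible instance, a bounded number of gradients yields a point $x^0$ with $\|x^0-\underline x\|\le\eta_0\sqrt n$ w.h.p.

*Proof.* For an $s$-set $\mathcal S$, put $\varphi_{\mathcal S}(v)=\|v_{\mathcal S^c}\|_{2,1}-\|v_{\mathcal S}\|_{2,1}$. If $v$ is a unit vector with $\varphi_{\mathcal S}(v)\le\mu\sqrt r$, then the Cauchy–Schwarz inequality gives

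$$\|v\|_{2,1}=2(1-\nu)\|v_{\mathcal S}\|_{2,1}+2\nu\|v_{\mathcal S^c}\|_{2,1}+(1-2\nu)\varphi_{\mathcal S}(v)\le\big(2\sqrt{\nu(1-\nu)}+\mu\big)\sqrt r .$$

Moreover, $\langle u,v\rangle\le\sqrt l\,\|v\|_{2,1}+\big(\sum_g(\|u_g\|-\sqrt l)^2\big)^{1/2}$. So the set of these vectors has width at most $(2\sqrt{\nu(1-\nu)}+\mu)\sqrt n+C\sqrt r$. For a small fixed $\mu$, Lemma 2.2 and a union bound show that w.h.p.

$$\varphi_{\mathcal S}(v)\ge\mu\sqrt r\,\|v\|\quad\text{for all }v\in\ker A\text{ and all }s\text{-sets }\mathcal S. \tag{5.6}$$

The projection onto $\{x:Ax=b\}$ is $x\mapsto x-\nabla f(x)$. This affine space contains $x'=\underline x+A^\top\varepsilon$, and $\|x'\|\le2\sqrt n$ w.h.p.

Run $k$ projected subgradient steps for the $\sqrt r$-Lipschitz function $\|\cdot\|_{2,1}$, starting from $A^\top b$ with step size $2\sqrt{n/(rk)}$. By the standard estimate, the average $x^0$ of the iterates satisfies

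$$\|x^0\|_{2,1}\le\|x'\|_{2,1}+2\sqrt{rn/k}.$$

The triangle inequality gives $\varphi_{\mathcal S(\underline x)}(x^0-x')\le2\sqrt r\,(\|\varepsilon\|+\sqrt{n/k})$. By (5.6),

$$\|x^0-\underline x\|\le\|\varepsilon\|+\frac2\mu\big(\|\varepsilon\|+\sqrt{n/k}\big).$$

Since $\|\varepsilon\|\le\sigma\sqrt n$ w.h.p., it suffices to take $\sigma$ small and $k$ large. $\square$

We conclude that Theorem 4.2 is sharp for long groups.

**Theorem 5.1.** Let Assumption 2.2 hold, with $l/\log r\to\infty$ and $\sigma$ at most a sufficiently small constant depending on $\bar\nu$ and $\bar\delta$. Suppose that either a point within $\eta_0\sqrt n$ of $\underline x$ is given, or $\bar\delta>4\bar\nu(1-\bar\nu)$. Put $T=\lfloor\gamma T^*\rfloor$.

(i) If $0<\gamma'<\gamma\le1$, there is a $(T,T)$-method that, on every admissible instance, w.h.p. outputs a safe set of at least $r^{\gamma'}$ groups.

(ii) If $\gamma>1$, there is a $(T,T)$-method that, on every admissible instance, w.h.p. outputs exactly the inactive groups.

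*Proof.* Use Lemma 5.3 if necessary, and then run Algorithm 1. Within $T$ gradients we obtain $\mathcal S^k$ with $k=T-O(1)$. Fix $\gamma''\in(0,\gamma)$ and take $\vartheta$ close to $\bar\theta$. By Lemma 5.2, w.h.p. at most $r^{1-\gamma''}$ groups are misclassified.

For (ii), choose $\gamma''>1$, so that no group is misclassified.

For (i), choose $\gamma''>\gamma'$, and discard $\lceil r^{\gamma'}\rceil$ groups drawn uniformly from the complement of $\mathcal S^k$. This complement has at least $r/3$ groups. The conditional probability of drawing an active group is therefore $O(r^{\gamma'-\gamma''})$, which tends to zero. $\square$

**Remark 5.1.** For $m=n/2$, we have $T^*=\log r/\log\frac{1-\bar\nu}{\bar\nu}$. The sparsity levels $10\%$ and $20\%$ used in [21] give $\log_9r$ and $\log_4r$. No warm start is needed for sparsity levels below about $14.6\%$. These statements are asymptotic, and they do not conflict with the running times reported in [21], where the signal is independent of the matrix.

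## 6. Conclusions

We bounded how fast a gradient method can shrink its support when the signal may depend on the matrix, with the distributions of the FITS³ benchmark otherwise unchanged. Under Assumption 2.2, a safe method must carry almost all groups through its first $(1-o(1))T^*$ iterations in the worst case. No choice of penalty, threshold or extrapolation avoids this.

For long groups and small noise, given a warm start or $\bar\delta>4\bar\nu(1-\bar\nu)$, the largest safely removable set at time $\gamma T^*$, with $0<\gamma<1$, has size $r^{\gamma+o(1)}$. The whole support is available at time $(1+o(1))T^*$. The lower bound also holds for groups of bounded size, but we have not shown that its constant is optimal there.
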